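# OPTIMAL RATES OF A CONVERGENT SMOOTHING NEWTON-TYPE METHOD FOR $P_0$ COMPLEMENTARITY PROBLEMS WITH BOUNDED SOLUTION SETS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the nonlinear complementarity problem for a $P_0$-function of class $C^s$ on $R^n$, $n\ge2$, whose solution set is nonempty and bounded. We give a safeguarded smoothing Newton method whose whole sequence of iterates converges to a solution. For $n\ge3$, its residual after $N$ evaluations is $O(N^{-s/(n-2)})$. If the problem has corank at most $d$ at its solutions, $2\le d\le n-1$, then for almost every starting point the rate is $N^{-s/(d-1)}$, up to a factor that can be made to grow arbitrarily slowly. Both exponents are optimal among all methods, even randomized ones, whose iterates converge on the respective classes. If the generalized Jacobians at the limit are nonsingular, the convergence is superlinear, and it is quadratic when the derivative is also locally Lipschitz.

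AMS Mathematics Subject Classification: 90C33, 65K15, 65Y20.

*Key words and phrases:* Nonlinear complementarity problem, $P_0$-function, smoothing Newton method, convergence of iterates, optimal rate.

## 1. Introduction

Given a continuously differentiable $P_0$-function $F:R^n\to R^n$, $n\ge2$, we seek $x\in R^n$ with
$$x\ge0,\quad F(x)\ge0,\quad x^TF(x)=0.\tag{1.1}$$
The solution set $S$ is the zero set of the residual $r(x)=\|\min\{x,F(x)\}\|$.

Smoothing and regularization methods replace (1.1) by a family of better behaved problems [4, 8, 11, 16]. Zheng and Liu [19] analyze such a method when $S$ is nonempty and bounded. Their global theorem says that the iterates are bounded and that their accumulation points are solutions. Convergence of the iterates, and a rate, are asserted only under a nonsingularity condition, which makes the solution isolated.

Results that allow nonisolated solutions use additional structure. Sznajder and Gowda [17] prove convergence of the regularized trajectory for polynomial data, and Zhao and Li [18] study a homotopy trajectory for $P_*$ and monotone problems. Convergent Newton-type methods are known for monotone problems [15], and superlinear rates are known under error bounds [3, 9]. Convergence by itself can also be forced by an exhaustive grid search, whose residual after $N$ evaluations is roughly $N^{-s/n}$ for $F\in C^s$.

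This leaves the question of how fast a convergent method can be under the hypotheses of [19]. We determine the exponent. Let $F$ be a $C^s$ $P_0$-function with $S$ nonempty and bounded. Our algorithm has the following properties.

(a) The whole sequence converges to a solution, and for $n\ge3$ the residual is $O(N^{-s/(n-2)})$. For $s=1$ the hypotheses are exactly those of [19, Theorem 3].

(b) For almost every starting point, the exponent adapts to the corank $d$ of the problem, which the algorithm need not know. It is $s/(d-1)$ for $2\le d\le n-1$. For $d\le1$ the residual decays faster than every power of $N$.

(c) Under the nonsingularity condition of [19], each late iteration is a single Newton step. The convergence is then superlinear, and quadratic if $F'$ is locally Lipschitz.

(d) No method whose iterates converge on the corresponding class has a better exponent in (a) or (b).

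An iteration in which the Newton step is rejected can need many evaluations, and (d) shows that a cost of this order is unavoidable. Our bounds count evaluations rather than arithmetic operations, and their constants depend on the problem and the starting point.

Several ingredients are borrowed. The smoothing function is that of [19], and the regularization is the one studied in [4]. Nested bisection with graded tolerances is used for contraction maps in [5]. Following the first surviving branch of a tree is a standard device in computable analysis; see [1] for that setting. Hiding bump functions from a method is the classical way to obtain lower bounds [14]. Our sign test is a continuous relative of the unique sink property on grids [7]. The main new point in the upper bound is that the $P_0$ property saves two dimensions: one because a solution can be sought on the boundary of a cube, and one through the sign test.

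Section 2 contains preliminaries and the algorithm. Section 3 proves (a)–(c), and Section 4 proves (d).

Throughout, $\|\cdot\|$ is the maximum norm, $\mathbf 1$ is the vector of ones, and $M_{\alpha\alpha}$ is the principal submatrix of $M$ indexed by $\alpha$. In Sections 2 and 3, $s\ge1$ is an integer and $F$ is a $C^s$ $P_0$-function. An *evaluation* returns $F$ and its derivatives up to order $s$ at one point. For $s\le2$ the algorithm uses only $F$ and $F'$. The letter $C$ denotes constants that may change from line to line.

## 2. Preliminaries and smoothing method

We describe the Newton step, a restart procedure and a boundary search, and then combine them.

**Definition 1.** $F$ is a *$P_0$-function* if any two points $x\ne y$ admit an index $i$ with $x_i\ne y_i$ and $(x_i-y_i)(F_i(x)-F_i(y))\ge0$.

**Definition 2.** An index set $\alpha$ is *admissible* at $x\in S$ if $\{i:x_i>0\}\subset\alpha\subset\{i:F_i(x)=0\}$. The *corank* of (1.1) is the largest dimension of $\ker F'(x)_{\alpha\alpha}$ over all $x\in S$ and all $\alpha$ admissible at $x$.

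Fix $t\ge0$. As in [19], put
$$\phi(\mu,a,b)=a+b-\sqrt{(a-b)^2+\mu^2}+t\big(a+\sqrt{a^2+\mu^2}\big)\big(b+\sqrt{b^2+\mu^2}\big),$$
$\Phi_i(\mu,x)=\phi(\mu,x_i,F_i(x))$ and $H(\mu,x)=(\mu,\Phi(\mu,x))$. We omit the positive factor that multiplies the first component of $H$ in [19], since it does not affect nonsingularity.

For diagonal matrices $D_a,D_b$ with entries $a_i,b_i$, we have
$$\det(D_a+D_bM)=\sum_\alpha\prod_{i\notin\alpha}a_i\prod_{i\in\alpha}b_i\,\det M_{\alpha\alpha}.\tag{2.1}$$

**Lemma 1.** *The matrix $\Phi'_x(\mu,x)$ is nonsingular for $\mu>0$.*

*Proof.* It equals $D_a+D_bF'(x)$ with all $a_i,b_i>0$. The principal minors of $F'(x)$ are nonnegative [10], and the term $\alpha=\emptyset$ in (2.1) is positive. □

Let $B=[0,R]^n$, $\delta>0$, $p\in R^n$ and $G(x)=F(x)+\delta x+p$. There is exactly one $x\in B$ such that, for all $i$,
$$G_i(x)>0\Rightarrow x_i=0,\qquad G_i(x)<0\Rightarrow x_i=R.\tag{2.2}$$
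Existence follows from Brouwer's theorem applied to the projection of $x-G(x)$ onto $B$. Two such points satisfy $(x_i-y_i)(F_i(x)-F_i(y))\le-\delta(x_i-y_i)^2$ for all $i$, so they coincide by Definition 1.

We denote this point by $x(\delta,p)$. By uniqueness and compactness it is continuous in $(\delta,p)$. If $x=x(\delta,p)$ has $\|x\|<R$, then
$$\min\{x,G(x)\}=0,\qquad r(x)\le\delta\|x\|+\|p\|.\tag{2.3}$$

**Lemma 2.** *Let $\delta\le1/2$, $\rho>0$, and let $F$ be $\delta^{-1}$-Lipschitz on $B$. Suppose that $x,y\in B$ satisfy, for each $i$,*
$$|x_i-y_i|\le\rho\quad\text{or}\quad\operatorname{sgn}(x_i-y_i)(G_i(x)-G_i(y))\le\rho .$$
*Then $\|x-y\|\le\delta^{-3n}\rho$.*

*Proof.* Arrange the numbers $|x_i-y_i|$ as $m_1\ge\dots\ge m_n$ and put $m_{n+1}=0$. Suppose that $m_j>\rho$. Let $x'$ agree with $x$ at the indices of $m_1,\dots,m_j$ and with $y$ elsewhere. Then $x'\in B$ and $\|x-x'\|=m_{j+1}$.

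Definition 1, applied to $x'$ and $y$, gives one of these $j$ indices $i$ with $\operatorname{sgn}(x_i-y_i)(F_i(x')-F_i(y))\ge0$. Therefore $\rho\ge\delta m_j-\delta^{-1}m_{j+1}$, and so $m_j\le\delta^{-2}(m_{j+1}+\rho)$. The last inequality also holds when $m_j\le\rho$. Hence $m_j+\rho\le\delta^{-3}(m_{j+1}+\rho)$ for all $j$, which proves the claim. □

**The restart procedure.** Let $\delta\le1/2$, $G(x)=F(x)+\delta x+2\delta\mathbf 1$, and $\rho_i=\delta^{1+(3n+2)(n-i)}$ for $0\le i\le n$. Call $x\in B$ *settled in coordinate $i$* if
$$G_i(x)>\rho_i\Rightarrow x_i=0,\qquad G_i(x)<-\rho_i\Rightarrow x_i=R.$$
Call $x$ *settled* if this holds for all $i$.

We define procedures $\Pi_m$, which receive $x_{m+1},\dots,x_n$ and supply the other coordinates. The procedure $\Pi_0$ just evaluates $G$. In $\Pi_m$, a *trial* assigns a value to $x_m$ and calls $\Pi_{m-1}$. As soon as a trial yields a point settled in coordinate $m$, that point is returned.

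The first two trial values are $0$ and $R$. If both fail, then $G_m<-\rho_m$ at the first point and $G_m>\rho_m$ at the second. The interval is then bisected, keeping these two inequalities at its ends. If its length falls to $\rho_{m-1}$ or less, $\Pi_m$ gives up and returns its last point.

**Lemma 3.** *For $R\ge2$, $\Pi_n$ uses $O(\log^n(R/\delta))$ evaluations. If $F$ is $\delta^{-1}$-Lipschitz on $B$, its output is settled. Every settled point equals $x(\delta,p)$ for some $p\in[\delta,3\delta]^n$.*

*Proof.* Each $\Pi_m$ makes $O(\log(R/\delta))$ trials, which gives the count.

Under the Lipschitz condition, we show by induction that the output of $\Pi_m$ is settled in coordinates $1,\dots,m$. Suppose that $\Pi_m$ gives up, and let $x,y$ be the points belonging to the ends of its last interval. Both are settled in the coordinates $i<m$, and $|x_i-y_i|\le\rho_{m-1}$ for $i\ge m$. So Lemma 2 applies with $\rho=2\rho_{m-1}$. Since $G$ is $\delta^{-2}$-Lipschitz,
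$$2\rho_m<|G_m(x)-G_m(y)|\le2\delta^{-3n-2}\rho_{m-1}=2\rho_m,$$
a contradiction.

Finally, let $x$ be settled, and let $q_i$ be the projection of $G_i(x)$ onto $[-\delta,\delta]$. Then (2.2) holds for $G-q$, so we may take $p=2\delta\mathbf 1-q$. □

**The boundary search.** Given the starting point $x^0$, a *lattice cube of level* $l=0,1,\dots$ is a set
$$Q=c+[-2^{-l},2^{-l}]^n,\qquad c\in x^0+2^{-l}Z^n.$$
Every point is interior to some lattice cube of each level.

The *cells of depth $0$* are the $2n$ faces of $Q$. Halving the sides of a cell of depth $j$ gives its $2^{n-1}$ *children*, which are closed cells of depth $j+1$. We fix an order on the faces and on the children of each cell. Cells of equal depth are ordered lexicographically by their chains of ancestors.

For $y$ in a face on which $x_i$ is constant, and for $h\ne i$, put $\sigma_h(y)=1$ if $y_h\ge0$ and $F_h(y)\ge0$, and $\sigma_h(y)=-1$ otherwise. Define the open set
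$$O(y)=\{x\in R^n:\ \sigma_h(y)(x_h-y_h)>0\text{ for all }h\ne i\}.$$
Let $T_y$ be the Taylor polynomial of $F$ at $y$ of degree $s-1$.

The *candidates* of depth $0$ are the faces. The candidates of depth $j+1$ are the children of the survivors of depth $j$. We make one evaluation at the center of each candidate. A candidate $K$ of depth $j$ with center $y$ *survives* if it passes both of the following tests.

* *Residual test.* Some descendant of $K$ of depth $sj$ (possibly $K$ itself) has a center $x$ with $\|\min\{x,T_y(x)\}\|\le2^{-sj}$. One such $x$ is recorded as the *witness* of $K$.
* *Sign test.* No candidate of depth $j$ in the same face has a center $y'$ with $K\subset O(y')$.

The tests need no further evaluations.

**Lemma 4.** *There are at most $n(n-1)2^n\,2^{(n-2)j}$ survivors of depth $j$.*

*Proof.* Fix a face and a sign vector $\sigma\in\{-1,1\}^{n-1}$. Index the cells of depth $j$ in this face by $\{1,\dots,2^j\}^{n-1}$. This grid is covered by at most $(n-1)2^{(n-2)j}$ lines of direction $\sigma$.

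Suppose that two candidates on one line both have sign vector $\sigma$ at their centers. Then the one farther in direction $\sigma$ lies in $O(y')$, where $y'$ is the center of the other. So each line carries at most one survivor with sign vector $\sigma$. It remains to sum over the $2n$ faces and the $2^{n-1}$ sign vectors. □

**Algorithm 2.1** (A safeguarded smoothing Newton method)

**Step 0.** Choose $x^0\in R^n$ and a nondecreasing sequence $\lambda_k\ge1$ with $\lambda_k\to\infty$ and $\lambda_k=O(\log k)$. Set $R:=2$ and $k:=1$. No cube is active or used.

**Step 1** (Newton step). Put $x=x^{k-1}$. If $r(x)=0$, stop. Otherwise put $\mu=r(x)^2$ and solve
$$\Phi'_x(\mu,x)\Delta x=-\Phi(\mu,x).\tag{2.4}$$
If
$$\|\Delta x\|\le r(x)^{1/2}\quad\text{and}\quad r(x+\Delta x)\le2^{-s}r(x),\tag{2.5}$$
set $x^k=x+\Delta x$ and go to Step 4.

**Step 2** (Search). If a cube is active, continue its boundary search to depth $k$. If there are survivors of that depth, let $x^k$ be the witness of the first one and go to Step 4. If there are none, the cube ceases to be active.

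**Step 3** (Restart). Let $x^k$ be the output of $\Pi_n$ on $[0,R]^n$ with $\delta=2^{-sk}$. If $x^k$ is settled, do the following.

* If $\|x^k\|>R-1$, set $R:=R+1$.
* Otherwise consider the unused lattice cubes that contain $x^k$ in their interior and whose level satisfies $2^l\le\lambda_k$. If there are any, activate one of lowest level and mark it as used.

**Step 4.** Set $k:=k+1$ and return to Step 1.

By Lemmas 1 and 3, every iteration is well defined and finite. If the algorithm stops, it has found a solution, so we assume from now on that it does not stop.

## 3. Convergence analysis

We prove convergence first, then the global rates, and finally the local rate.

**Assumption 1.** The set $S$ is nonempty and bounded.

**Lemma 5.** *Under Assumption 1, $R$ is eventually constant. For all large $k$, a restart point $x^k$ is settled and satisfies $\|x^k\|\le R-1$. Moreover,*
$$r(x^k)\le C2^{-sk}\quad\text{for all }k.\tag{3.1}$$

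*Proof.* Take $\bar x\in S$ and an integer $\varrho$ with $S\subset\{\|x\|<\varrho\}$. Put $\kappa=\min\{r(x):\|x\|=\varrho\}>0$. Suppose that $R>\varrho$, $\delta(2\varrho+3)<\kappa$ and $p\in[\delta,3\delta]^n$.

As $p'$ runs along the segment from $-\delta\bar x$ to $p$, the point $x(\delta,p')$ moves continuously from $\bar x$ to $x(\delta,p)$. By (2.3) its norm never equals $\varrho$. Hence $\|x(\delta,p)\|<\varrho\le R-1$. By Lemma 3, $R$ is not increased once $R>\varrho$ and $k$ is large. So $R$ is eventually constant.

For the final value of $R$, the Lipschitz condition of Lemma 3 holds for all large $k$. This gives the second assertion, and (2.3) then gives (3.1) for restart points.

Every used cube lies in $D=[-2,R+2]^n$. Fix $L\ge1$ such that, for $x,y\in D$,
$$\|F(x)-F(y)\|\le L\|x-y\|,\qquad\|F(x)-T_y(x)\|\le L\|x-y\|^s.\tag{3.2}$$
A witness $x$ of depth $j$ therefore satisfies
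$$r(x)\le(1+L)2^{-sj}.\tag{3.3}$$
This is (3.1) for search points. By (2.5), Newton steps preserve (3.1) with the same constant. □

From now on $R$ has its final value, and $D$ and $L$ are as in this proof.

**Lemma 6.** *Let Assumption 1 hold, and suppose that the restart points have two accumulation points $a\ne b$. Let $Q$ be a lattice cube of level $l\ge2$ with $2^l\ge2L$, $a\in\operatorname{int}Q$ and $b\notin Q$. Then the boundary search of $Q$ has survivors of every depth.*

*Proof.* Take two sequences of restart points tending to $a$ and to $b$. By Lemmas 3 and 5, their late terms have the form $x(\delta,p)$ with $p>0$ and $(\delta,p)\to0$. Join the parameters of corresponding terms by a segment. The resulting path $x(\delta,p)$ meets $\partial Q$.

We thus obtain points $z^\nu=x(\delta_\nu,p^\nu)\in\partial Q$ with $p^\nu>0$ and $(\delta_\nu,p^\nu)\to0$. Since $\|z^\nu\|\le\|a\|+1/2<R$, (2.3) applies to $z^\nu$ and $G^\nu(x)=F(x)+\delta_\nu x+p^\nu$. Passing to a subsequence, we may assume that all $z^\nu$ lie in one face, on which $x_i$ is constant, and that $z^\nu\to z$. Then $z\in S$.

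We claim that $z\notin O(y)$ for every $y$ in this face. Otherwise $z^\nu\in O(y)$ for large $\nu$. Let $h\ne i$.

*Case 1:* $\sigma_h(y)=1$. Then $z^\nu_h>y_h\ge0$, so $G^\nu_h(z^\nu)=0$. Also $G^\nu_h(y)\ge p^\nu_h>0$.

*Case 2:* $\sigma_h(y)=-1$. Then $y_h>z^\nu_h\ge0$, which forces $F_h(y)<0$. For large $\nu$ we get $G^\nu_h(y)<0\le G^\nu_h(z^\nu)$.

In both cases $(z^\nu_h-y_h)(G^\nu_h(z^\nu)-G^\nu_h(y))<0$. Since $z^\nu_i=y_i$ and $z^\nu\ne y$, this contradicts the $P_0$ property of $G^\nu$. The claim follows. Hence every candidate in this face that contains $z$ passes the sign test.

Such a candidate, of depth $j$ and with center $y$, has a descendant of depth $sj$ whose center $x$ satisfies $\|x-z\|\le2^{-l-sj}$. By (3.2),
$$\|\min\{x,T_y(x)\}\|\le L2^{-l-sj}+L2^{-s(l+j)}\le2^{-sj}.$$
So it passes the residual test too. By induction, a cell containing $z$ survives at each depth. □

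**Theorem 1.** *Under Assumption 1, the sequence $\{x^k\}$ generated by Algorithm 2.1 converges to a point of $S$, for every $x^0$.*

*Proof.* By (2.5) and (3.1), the lengths of the accepted Newton steps have a finite sum. This proves convergence if all but finitely many iterations are Newton steps. Otherwise it suffices to show that the subsequence of search and restart points converges. In either situation the limit is in $S$ by (3.1).

*Case 1: there are finitely many restarts.* Then one cube stays active and has survivors of every depth. Let $K_j$ be the first survivor of depth $j$. The parent of $K_{j+1}$ is a survivor, so it does not precede $K_j$. Hence, for fixed $i$, the ancestor of $K_j$ of depth $i$ is nondecreasing in $j$, and so it is eventually constant. The diameters of the cells tend to zero with their depth, so the witnesses form a Cauchy sequence.

*Case 2: there are infinitely many restarts.* Suppose that the restart points have two accumulation points, and choose $Q$ as in Lemma 6. Infinitely many restart points $x^k$ lie in $\operatorname{int}Q$ and have $\lambda_k\ge2^l$. If $Q$ were never used, each late one among them would use a new cube that meets $Q$ and has level at most $l$. There are only finitely many such cubes. So $Q$ is activated at some iteration. By Lemma 6 no restart occurs after that, a contradiction.

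The restart points are bounded, so they converge. Each search point lies in a cube that contains the most recent restart point. Each cube is active for only finitely many iterations, and $D$ contains only finitely many lattice cubes of each level. Hence the diameters of these cubes tend to zero, and the search points have the same limit. □

The next lemma refines Lemma 4 when the corank is small.

**Lemma 7.** *Let Assumption 1 hold and let the corank be at most $d$, where $1\le d\le n$. For almost every $x^0$ there is a constant $C$ such that every used cube of level $l$ has at most $C2^{(n+1)l}2^{(d-1)j}$ survivors of depth $j$.*

*Proof.* Let $\bar x\in S$, and let $\alpha$ be admissible at $\bar x$. The map $\Psi_\alpha$ with components $F_i(x)$ for $i\in\alpha$ and $x_i$ for $i\notin\alpha$ has rank at least $n-d$ at $\bar x$. Choose $n-d$ of its components with independent gradients. Complete them by $d$ affine functions to a local $C^1$ diffeomorphism $\Theta$ with $\Theta(\bar x)=0$.

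For small $\rho>0$, the map $\gamma(w)=\Theta^{-1}(0,\rho w)$ is Lipschitz on $[-1,1]^d$. Every $x$ near $\bar x$ lies within $C\|\Psi_\alpha(x)\|$ of its image. Also, for $x$ near $\bar x$, the set $\alpha=\{i:F_i(x)<x_i\}$ is admissible at $\bar x$, and $r(x)=\|\Psi_\alpha(x)\|$.

By compactness of $S$ we obtain finitely many maps $\gamma$, independent of $x^0$, whose images have a union $\Gamma$ with
$$\operatorname{dist}(x,\Gamma)\le Cr(x)\quad(x\in D).\tag{3.4}$$
Here we used that $r$ is bounded away from zero on $D$ outside a neighborhood of $S$.

Let $\nu$ be the sum of the images of Lebesgue measure under these maps. It is a finite measure. Since the maps are Lipschitz, there is $C_1$ such that the ball of radius $C_1\tau$ about any point of $\Gamma$ has $\nu$-measure at least $\tau^d$, for $0<\tau\le1$. Define
$$M_i(c)=\sup_{\tau>0}\ \tau^{-1}\nu\{x:|x_i-c|\le\tau\}.$$

Consider a face $x_i=c$ of a used cube of level $l$, and put $\tau=2^{-j}$. By (3.3) and (3.4), for a suitable $C_2$ the ball of radius $C_2\tau$ about each witness of depth $j$ has measure at least $\tau^d$. The cells have side $2^{1-l}\tau$, so no point lies in more than $C2^{(n-1)l}$ of these balls. All of the balls lie in the slab $|x_i-c|\le C_2\tau$. Hence the number of survivors of depth $j$ in the face is at most
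$$C2^{(n-1)l}\,2^{(d-1)j}M_i(c).\tag{3.5}$$

The maximal inequality for finite measures on the line [13, Theorem 7.4] says that $\{c:M_i(c)>A\}$ has Lebesgue measure at most $C/A$. So in any unit interval, the numbers $x_i^0$ for which $M_i>4^l$ somewhere on $x_i^0+2^{-l}Z$ form a set of measure at most $C2^{-l}$. By the Borel–Cantelli lemma, for almost every $x^0$ this happens for only finitely many $l$. The lattices are nested, so $M_i\le C4^l$ on $x_i^0+2^{-l}Z$ for all $i$ and $l$. Inserting this in (3.5) proves the lemma. □

Let $x^{[N]}$ be the latest iterate available after $N$ evaluations.

**Theorem 2.** *Let Assumption 1 hold.*

*(a) If $n\ge3$, then for every $x^0$,*
$$r(x^{[N]})=O\big(N^{-s/(n-2)}\big).$$

*(b) If the corank is at most $d$, where $2\le d\le n-1$, then for almost every $x^0$,*
$$r(x^{[N]})=O\big((\lambda_N^{\,n+1}/N)^{s/(d-1)}\big).$$

*(c) The bound $r(x^{[N]})=O(\exp(-cN^{1/(n+1)}))$, with some $c>0$, holds for every $x^0$ if $n=2$, and for almost every $x^0$ if the corank is at most $1$.*

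*Proof.* Let $E_k$ be the number of evaluations in the first $k$ iterations. In iteration $k$, Step 1 uses $O(1)$ evaluations, and Step 3 uses $O(k^n)$ by Lemmas 3 and 5. Step 2 uses at most $2n$ evaluations plus $2^{n-1}$ for each survivor of depth less than $k$. The active cube has $2^l\le\lambda_k$. Lemmas 4 and 7 therefore give, in the three cases,
$$E_k=O(2^{(n-2)k}),\qquad E_k=O(\lambda_k^{n+1}2^{(d-1)k}),\qquad E_k=O(k^{n+1}).$$
If $x^{[N]}=x^k$ with $k\ge1$, then $k+1\le N\le E_{k+1}$. Combining these bounds with (3.1) proves the theorem. □

For the local rate we use standard facts on the generalized Jacobian $\partial H$ [2]. The function $\phi$ is built from polynomials and Euclidean norms. Hence $H$ is semismooth, and it is strongly semismooth if $F'$ is locally Lipschitz [6, 12]. Thus, as $z=(\mu,x)\to z^*$ with $\mu>0$,
$$H(z)-H(z^*)-H'(z)(z-z^*)=o(\|z-z^*\|),\tag{3.6}$$
with $O(\|z-z^*\|^2)$ on the right in the strongly semismooth case. If all elements of $\partial H(z^*)$ are nonsingular, then $H'(z)^{-1}$ is bounded near $z^*$ [12, Proposition 3.1].

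**Theorem 3.** *Let Assumption 1 hold and let $x^*=\lim x^k$. Suppose that all $V\in\partial H(0,x^*)$ are nonsingular, which is the case if the corank is $0$. Then the Newton step is accepted for all large $k$, and $\|x^{k+1}-x^*\|=o(\|x^k-x^*\|)$. If $F'$ is locally Lipschitz, then $\|x^{k+1}-x^*\|=O(\|x^k-x^*\|^2)$.*

*Proof.* Let $x=x^k$ with $k$ large. The matrix $\Phi'_x(\mu,x)^{-1}$ is a block of $H'(\mu,x)^{-1}$, so it is bounded. Also $\Phi'_\mu$ is bounded and $\mu=O(\|x-x^*\|^2)$. By (2.4) and (3.6),
$$\|x+\Delta x-x^*\|=o(\|x-x^*\|),$$
with $O(\|x-x^*\|^2)$ on the right if $F'$ is locally Lipschitz.

On bounded sets, $|\phi(\mu,a,b)|\le C(|\min\{a,b\}|+\mu)$. Hence $\|\Delta x\|=O(r(x))$, and so $\|x-x^*\|=O(r(x))$. It follows that $r(x+\Delta x)=o(r(x))$. Thus (2.5) holds for all large $k$.

Finally, suppose that the corank is $0$. By the chain rule [2], the lower right block of $V$ is $D_a+D_bF'(x^*)$ with $a_i,b_i\ge0$ and $a_i+b_i\ge2$. Moreover $a_i=0$ if $x_i^*>0$, and $b_i=0$ if $F_i(x^*)>0$. So $\alpha=\{i:b_i>0\}$ is admissible and contributes a positive term to (2.1). All other terms are nonnegative. □

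**Remark.** The choice $\mu=r(x)^2$ matters. The update printed in [19] gives, in the notation there, $\mu_{k+1}\ge\gamma\sigma\mu_0\mu_k$ once $\|H(z^k)\|\le\sigma^2$. That update must therefore be modified to obtain the rate stated in [19, Theorem 4].

## 4. Worst-case problems

We now construct problems which show that the exponents in Theorem 2(a) and (b) cannot be improved.

By a *method* we mean any rule that chooses evaluation points one after another and reports an approximation $x^{[N]}$ after $N$ evaluations. Each choice is a measurable function of the earlier results and of a random seed. A method that stops is regarded as repeating its last choices.

**Theorem 4.** *Let $1\le m\le n-2$, $s\in\{1,2,\dots\}\cup\{\infty\}$ and $0<\theta<1$. Let $\varepsilon_N>0$ satisfy $N^{i/m}\varepsilon_N\to0$ for every integer $0\le i\le s$. For every method there is a $C^s$ $P_0$-function $F$, satisfying Assumption 1 and of corank at most $m+1$, with the following property. With probability at least $1-\theta$, either $\{x^{[N]}\}$ does not converge, or $r(x^{[N]})\ge\varepsilon_N$ for infinitely many $N$.*

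Taking $m=n-2$ shows that the bound in Theorem 2(a) cannot be multiplied by any prescribed factor tending to zero. Taking $m=d-1$ shows that Theorem 2(b) is optimal up to the power of $\lambda_N$, and $\lambda_N$ may grow as slowly as we please. Taking $s=\infty$ shows that, for $n\ge3$, no convergent method attains a prescribed superpolynomial rate on all $C^\infty$ problems of this class.

We use a random problem. Its first variable $y$ can be approximated but is unlikely to be found exactly. Better approximations of $y$ uncover smaller cubes that must contain the next $m$ variables $u$. On successive cubes, a further variable $v$ is pushed in opposite directions.

**Problem 4.1.** Fix a $C^\infty$ function $\zeta:R\to[0,1]$ that equals $1$ on $[-\frac12,\frac12]$ and vanishes outside $(-1,1)$. Fix a nondecreasing $C^\infty$ function $\beta$ whose zero set is $[-\frac14,\frac14]$, with $\beta(\tau)=\operatorname{sgn}\tau$ for $|\tau|\ge\frac12$. All random draws below are independent. Only the positions of the intervals and cubes are random.

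*The variable $y$.* Put $y_1=2$, $\eta_1=1/2$ and $J_l=\lceil2^{l+1}/\theta\rceil$. Draw $\xi_l$ uniformly from $\{1,\dots,J_l\}$, and set
$$y_{l+1}=y_l+3\eta_{l+1}\xi_l,\qquad Y_l=[y_l-\eta_l,y_l+\eta_l],\qquad\chi_l(y)=\zeta\Big(\frac{y-y_l}{\eta_l}\Big).$$
Here $\eta_{l+1}>0$ is fixed in advance so small that $16J_l\eta_{l+1}\le\eta_l$, and that $(y_{l+1}-y_l)\chi_l$ has $C^l$ norm at most $2^{-l-1}$ for every value of $\xi_l$. The $J_l$ possible intervals $Y_{l+1}$ are disjoint and lie within $\eta_l/4$ of $y_l$. Define
$$f(y)=y-2-\sum_{l\ge1}(y_{l+1}-y_l)\chi_l(y).$$
Then $f\in C^\infty$ and $f'\ge1/2$. The zero of $f$ is $y^*=\lim y_l>1$, and $\chi_l(y^*)=1$ for all $l$. Since $|y^*-y_l|\le\eta_l/4$,
$$|f(y)|<\eta_l/8\ \Longrightarrow\ \chi_l(y)=1.\tag{4.1}$$

*The variables $u\in R^m$.* We construct cubes $W_j=\{u:\|u-c^j\|\le\omega_j\}$ and integers $N_j$, starting from $c^1=2\cdot\mathbf 1$, $\omega_1=1/2$ and $N_0=0$. Given $W_j$ and $N_{j-1}$, put $l_j=2N_{j-1}+1$. Choose $e_j\in(0,1]$ so that the functions
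$$h_{ij}(y,u_i)=e_j\,\chi_{l_j}(y)\,\beta\big((u_i-c^j_i)/\omega_j\big),\qquad1\le i\le m,$$
have $C^j$ norm at most $2^{-j}$. For an integer $N_j>N_{j-1}$, put
$$A_j=\varepsilon_{N_j},\qquad K_j=\big\lceil(2^{j+2}N_j/\theta)^{1/m}\big\rceil,\qquad\omega_{j+1}=\omega_j/(8K_j).$$
By the hypothesis on $\varepsilon_N$, we can take $N_j$ so large that, with $A_0=1$,
$$A_j\le\min\{A_{j-1},\,e_j,\,\eta_{l_j}/8\},\qquad A_j\,\omega_{j+1}^{-\min\{s,j\}}\le2^{-j}.\tag{4.2}$$
Divide the cube $\|u-c^j\|\le\omega_j/4$ into $K_j^m$ equal cubes, and draw $c^{j+1}$ uniformly from their centers. The possible cubes $W_{j+1}$ are disjoint and lie in the divided cube. Let $u^*$ be the common point of all $W_j$.

With $a_0=0$ and $a_j=(-1)^jA_j$ for $j\ge1$, define
$$h_i=\sum_{j\ge1}h_{ij},\qquad g(u)=\sum_{j\ge1}(a_j-a_{j-1})\prod_{i=1}^m\zeta\big((u_i-c^j_i)/\omega_j\big).$$
Then $h_i\in C^\infty$. By (4.2), the derivatives of any fixed order $q\le s$ of the $(j+1)$st term of $g$ are $O(2^{-j})$. Hence $g\in C^s$.

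*The function $F$.* For $x=(y,u,v,w)\in R\times R^m\times R\times R^{n-m-2}$, set
$$F(x)=\big(f(y),\ h_1(y,u_1),\dots,h_m(y,u_m),\ g(u)+\beta(v-2),\ w-\mathbf 1\big).$$

**Lemma 8.** *For every outcome of the draws, $F$ is a $P_0$-function that satisfies Assumption 1 and has corank at most $m+1$. If $r(x)<A_j$ and $u\notin W_{j+1}$, then $v<7/4$ for even $j$, and $v>9/4$ for odd $j$.*

*Proof.* Each component of $F$ depends only on its own variable and earlier ones, and is nondecreasing in its own variable. So the first index at which two points differ satisfies Definition 1.

Each $h_{ij}$ vanishes or has the sign of $u_i-u_i^*$. If $y=y^*$ and $u_i\ne u_i^*$, then $h_{ij}\ne0$ for large $j$. Also $g(u^*)=\lim a_j=0$. Solving for the variables in order gives
$$S=\{y^*\}\times\{u^*\}\times[7/4,9/4]\times\{\mathbf 1\}.$$
All coordinates are positive on $S$, so only the full index set is admissible. The rows of $F'$ belonging to $y$ and $w$ are independent. Hence the corank is at most $m+1$.

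The components $f$ and $h_i$ are positive only where their own variable exceeds $1$. So $r(x)<A_j\le1$ implies $|f(y)|<A_j$ and $|h_i(y,u_i)|<A_j$. By (4.1) and (4.2), $\chi_{l_j}(y)=1$. The terms of $h_i$ do not cancel, so $|h_{ij}|<e_j$, and therefore $\|u-c^j\|<\omega_j/2$. Together with $u\notin W_{j+1}$, this gives $g(u)=a_j$.

If $j$ is even and $v\ge7/4$, then $\min\{v,a_j+\beta(v-2)\}\ge A_j$. If $j$ is odd and $v\le9/4$, this minimum is at most $-A_j$. Both contradict $r(x)<A_j$. □

*Proof of Theorem 4.* Let $z^{2N-1}$ be the $N$th evaluation point and let $z^{2N}=x^{[N]}$. Let $F^{(l)}$ be obtained from $F$ by keeping the first $l$ terms of the series in $f$, and the terms with $l_j\le l$ in $g$ and the $h_i$.

Consider a simulated run in which an evaluation at $z^l$ is answered from $F^{(l)}$. In this run $z^l$ does not depend on $\xi_l$. Hence its $y$-coordinate lies in $Y_{l+1}$ with probability at most $1/J_l\le\theta2^{-l-1}$. Likewise $z^1,\dots,z^{2N_j}$ do not depend on the draw that places $W_{j+1}$. So one of them has its $u$-part in $W_{j+1}$ with probability at most $2N_j/K_j^m\le\theta2^{-j-1}$. With probability at least $1-\theta$, none of these events occurs. We assume this from now on.

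The terms omitted from $f$ and the $h_i$ in $F^{(l)}$ are supported where $y\in Y_{l+1}$. The terms omitted from $g$ are supported where $u\in W_{j+1}$, with $j$ the least index such that $l\le2N_j$. These sets are closed and do not contain $z^l$. So $F=F^{(l)}$ near $z^l$ for every $l$, and the simulated run is the true run on $F$.

Suppose that $r(x^{[N]})<\varepsilon_N$ for all large $N$. Then Lemma 8 applies to $x^{[N_j]}=z^{2N_j}$ for all large $j$. The $v$-coordinates of these points are alternately below $7/4$ and above $9/4$, so $\{x^{[N]}\}$ does not converge.

The alternative in the theorem thus has probability at least $1-\theta$ over the draws and the seed together. By Fubini's theorem, for some fixed outcome of the draws it has probability at least $1-\theta$ over the seed. □
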